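# IMPROVING NOISY TRANSDUCTIVE KERNEL LEARNING: LIMITS AND EXAMPLES UNDER POLYNOMIAL EIGENVALUE DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ridge regression is minimax optimal for noisy Transductive Kernel Learning (TKL) when the kernel bound and the signal-to-noise ratio are fixed. We determine how far it can be improved when they may grow. We study expected test error with independent inputs, $m$ labels, Gaussian noise of variance $\sigma^2\le m$, signals in the unit ball of a Reproducing Kernel Hilbert Space (RKHS), and eigenvalues of order $j^{-2\beta}$. For every input distribution, no learner beats ridge regression with one extra label by more than a constant times an explicit factor $\Gamma\le(m/\sigma^2)^{1/(2\beta)}$. An example depending on $m$ attains $\Gamma$ up to $\log^2\Gamma$ against every choice of ridge. A second example shows that the improvement can require the test inputs. At unit noise, with no kernel bound and $\beta\ge1$, the largest advantage of transduction over induction is $m^{1/(2\beta)}$, up to a squared logarithm and the extra label. Finally, one fixed unbounded kernel and one fixed family of input distributions have different transductive and inductive minimax exponents at unit noise.

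## 1 INTRODUCTION

Anonymous (2026) extends transductive local complexity to unbounded losses and applies it to noisy TKL. Under a two-sided polynomial Eigenvalue Decay Rate (EDR), Theorems 4.4 and D.5 of that paper show that ridge regression attains the minimax rate $m^{-2\beta/(2\beta+1)}$. This is also the inductive rate (Caponnetto & De Vito, 2007), and the learner uses the test inputs at most to select its ridge. The two theorems match for a fixed kernel bound, signal radius, and noise level. The squared signals therefore have a fixed envelope, even though the loss is unbounded. We ask what can be gained once this envelope is large relative to the noise.

Transduction offers essentially no advantage in distribution-free realizable classification (Tolstikhin & Lopez-Paz, 2016). Many known gains from unlabeled data tie the signal to the input distribution (Singh et al., 2008; Göpfert et al., 2019; Zhai et al., 2024). Here every signal in one RKHS ball is allowed with every distribution in the family. Tripuraneni & Mackey (2020) improve on ridge regression by using the point being predicted. We allow inductive learners to do this too.

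Two lines of work are closest to ours. Pathak et al. (2024) characterize the minimax risk for a known input distribution by a variational formula. Our Lemma A.1 is a special case of their lower bound, up to a constant. Dughmi & Pour (2026a;b) use the birthday paradox to separate supervised classifiers from classifiers tailored to the input distribution. We use the same hiding principle, subject to a Hilbert norm, a prescribed spectrum, and Gaussian noise. Our ridge example also uses the known fact that orthogonal nuisance features act as an additional ridge (Kobak et al., 2020).

**Contribution.** Theorem 4.1 limits the improvement over ridge regression to a factor $\Gamma$ for every distribution with two-sided EDR. Theorem 4.2 shows that this factor is sharp up to $\log^2\Gamma$. Theorem 4.3 gives an improvement over all inductive learners. It matches $\Gamma$ up to the same logarithm in an explicit range, and it is unbounded whenever $\Gamma$ is. Outside that range we do not determine the exact advantage over induction. The examples in these two theorems depend on $m$. Theorem 4.4 gives a smaller polynomial separation on a single problem.

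## 2 NOTATION

Fix $\beta>1/2$, and put $b=2\beta$ and $\alpha=b/(b+1)$. The training and test sizes are $m,u\ge1$, and $n=m+u$. The noise variance satisfies $0<\sigma^2\le m$. The kernel bound $\kappa$ may be infinite.

| Symbol | Description |
|---|---|
| $r=(\sigma^2/m)^\alpha\vee m^{-b}$ | Spectral rate |
| $\Delta=\min\{1,\kappa^2/m\}$ | Envelope term |
| $D=(m/\sigma^2)^{1/b}$ | Order of the effective dimension at ridge $\sigma^2/m$ |
| $\Gamma=1\vee\min\{\Delta/r,\ D\}$ | Improvement factor |
| $\Gamma_{\rm ind}=\min\{\Gamma,\ (\Delta D^{b+1})^{1/3}\}$ | Factor obtained against all inductive learners |

Table 1: Main notation.

Set $\kappa_\beta^2=2\sum_{j\ge1}j^{-b}$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\beta$ and the EDR constants below. They never depend on $m,u,\sigma$, or $\kappa$.

## 3 PROBLEM SETUP AND SUMMARY OF MAIN RESULTS

### 3.1 Problem Setup

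Let $K$ be a measurable kernel with separable RKHS $\mathcal H_K$. Let $\rho$ be an input distribution with $\int K(x,x)\,d\rho<\infty$, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the integral operator. We call $(K,\rho)$ *admissible* if, for fixed constants $a_\pm>0$,
$$\sup_xK(x,x)\le\kappa^2,\qquad a_-j^{-b}\le\nu_j\le a_+j^{-b}\quad(j\ge1).$$

The $n$ inputs are independent with law $\rho$. An independent uniform split is equivalent to labeling the first $m$ of them. The labels are $y_i=f(x_i)+\varepsilon_i$, with $\|f\|_{\mathcal H_K}\le1$ and independent $N(0,\sigma^2)$ noises. Signal radius $\mu_0$ and noise level $\sigma_0$ reduce to this model with $\sigma=\sigma_0/\mu_0$.

The *risk* of a learner is its expected mean squared error against $f$ on the test inputs. For a family $\mathcal P$ of input distributions, let $R^{\rm tr}_{m,u}(\mathcal P)$ be the minimax risk over $\rho\in\mathcal P$ and $\|f\|_{\mathcal H_K}\le1$. Learners may randomize, and they know $K,\mathcal P,\sigma$. Define
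$$R^{\rm ind}_m(\mathcal P)=R^{\rm tr}_{m,1}(\mathcal P),\qquad R^\star_m(\rho)=R^{\rm ind}_m(\{\rho\}).$$
Thus an inductive learner may output any function of the query point. For $\rho\in\mathcal P$,
$$R^\star_m(\rho)\vee R^{\rm ind}_{n-1}(\mathcal P)\le R^{\rm tr}_{m,u}(\mathcal P). \tag{3.1}$$
Indeed, we can run a transductive learner with the query at a random test position. The other positions are filled with draws from $\rho$, or with the extra training inputs.

Ridge regression on $\ell$ labels minimizes $\ell^{-1}\sum_{i\le\ell}(g(x_i)-y_i)^2+\lambda\|g\|^2_{\mathcal H_K}$. Its largest risk over the unit ball is $R^{\rm ridge}_\ell(\rho,\lambda)$.

### 3.2 Summary of Main Results

Table 2 evaluates $\Gamma$ in three regimes. The first is the one in which Anonymous (2026) proves optimality.

| Regime | Order of $\Gamma$ |
|---|---|
| Fixed $\kappa$ and $\sigma$ | $1$ |
| Fixed $\kappa$, and $\sigma^2=m^{-\vartheta}$ with $\vartheta>1/b$ | $m^{\min\{(b\vartheta-1)/(b+1),\ (1+\vartheta)/b,\ b-1\}}$ |
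| $\kappa=\infty$ and $\sigma=1$ | $m^{\min\{\alpha,\ 1/b\}}$ |

Table 2: The largest improvement over ridge regression, up to $\log^2\Gamma$ and one label.

For a fixed kernel bound, improvement begins at $\mu_0/\sigma_0\asymp m^{1/(4\beta)}$. At fixed noise it begins at $\kappa^2\asymp m^{1/(2\beta+1)}$. All our results concern expected error.

## 4 MAIN RESULTS

### 4.1 A Lower Bound for Every Input Distribution

**Theorem 4.1 (Limit On The Improvement).** Put $\lambda=\sigma^2/(m+1)$ if $D<\Delta/r$, and $\lambda=\Delta\vee r$ otherwise. Every admissible pair satisfies
$$R^\star_m(\rho)\gtrsim r\vee\frac{R^{\rm ridge}_{m+1}(\rho,\lambda)}{\Gamma}. \tag{4.1}$$
Consequently, $R^{\rm ind}_{m+1}(\mathcal P)\lesssim\Gamma\,R^{\rm tr}_{m,u}(\mathcal P)$ for every $u$ and every family of admissible distributions.

The factor $\Delta/r$ follows from known bounds. The new factor is $D$, which needs no kernel bound and no condition on the eigenfunctions.

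**Proof roadmap for Theorem 4.1.** Appendix B contains the proof.

(1) *Bound the minimax risk from below.* A prior on about $D$ eigendirections costs a factor $D$.

(2) *Compare with ridge regression.* The remaining directions act as noise of variance about $D\sigma^2$. The extra label decouples their random size from the error in the leading directions.

### 4.2 Sharpness for Ridge Regression

In the next three theorems, $a_\pm$ and $C_\beta$ are suitable constants depending only on $\beta$.

**Theorem 4.2 (The Factor $\Gamma$ Is Sharp).** Suppose $\kappa\ge\kappa_\beta$ and $\Gamma\ge C_\beta$. There is an admissible pair with
$$R^\star_m(\rho)\lesssim\Delta\,\frac{\log^2\Gamma}{\Gamma},$$
and a signal in the unit ball for which ridge regression on at most $2m$ labels has risk at least $\Delta/100$. This holds for every test size, even if the positive ridge is an arbitrary function of all inputs and labels.

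The theorem covers both the data-based ridge (4.10) and the training-label ridge (4.4) of Anonymous (2026).

**Proof roadmap for Theorem 4.2.** Appendices C and D.1 contain the proof.

(1) *Measure a rare target indirectly.* A channel of other inputs carries the value at the target, plus nuisance features. The nuisance is spread over so many directions that no fixed signal can bias the channel much.

(2) *Show that ridge regression misses the measurement.* The observed nuisance features are orthogonal, and they shrink its prediction at the target toward zero.

### 4.3 Transduction Against All Inductive Learners

**Theorem 4.3 (The Test Inputs Can Be Necessary).** Suppose $\kappa\ge\kappa_\beta$ and $\Gamma_{\rm ind}\ge C_\beta$. There are a kernel and a finite family $\mathcal P$ of admissible distributions such that, for all $u\ge56m\log\Gamma_{\rm ind}$,
$$R^{\rm ind}_{2m}(\mathcal P)\ge\frac{\Delta}{80},\qquad R^{\rm tr}_{m,u}(\mathcal P)\lesssim\Delta\,\frac{\log^2\Gamma_{\rm ind}}{\Gamma_{\rm ind}}.$$

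If $\Gamma>1$, then $\Gamma\le\Delta/r\le\Delta D^{b-\alpha}$ and $\Gamma\le D$, so $\Gamma_{\rm ind}\ge\Gamma^{5/6}$. For $\kappa\ge\kappa_\beta$, the ratio $R^{\rm ind}_{m+1}/R^{\rm tr}_{m,u}$ can therefore be unbounded exactly when $\Gamma$ is unbounded.

For $\kappa=\infty$ and $\sigma=1$, the extra term in $\Gamma_{\rm ind}$ is $m^{(b+1)/(3b)}$. Up to $\log^2m$, the largest ratio is then
$$m^{1/(2\beta)}\quad\text{if }\beta\ge1,\qquad m^{2\beta/(2\beta+1)}\quad\text{if }\tfrac12<\beta\le\tfrac{1+\sqrt3}{4}.$$

**Proof roadmap for Theorem 4.3.** Appendices C and D.2 contain the proof.

(1) *Add an unreliable channel.* Its inputs are random subsets of a small hidden set, so a signal can bias it. The labeled subsets are usually disjoint, and then the two channels look alike.

(2) *Identify it from the test inputs.* Two subsets that share exactly one element can occur only in the unreliable channel.

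### 4.4 A Separation on One Fixed Problem

**Theorem 4.4 (Different Minimax Exponents At Unit Noise).** Let $\sigma=1$, $\kappa=\infty$, and $\alpha'=\frac{6\beta}{6\beta+1}\alpha$. There are one kernel and one family $\mathcal P$ of admissible distributions such that, for all $m,u\ge1$,
$$R^{\rm tr}_{m,u}(\mathcal P)\asymp m^{-\alpha}+(m+u)^{-\alpha'}.$$
In particular, $R^{\rm ind}_m(\mathcal P)\asymp m^{-\alpha'}$, while transduction attains $m^{-\alpha}$ when $u\ge m^{1+1/(6\beta)}$.

**Proof roadmap for Theorem 4.4.** Appendix D.3 places the preceding construction at geometrically spaced scales and sums the errors.

## 5 CONCLUSION

Under two-sided polynomial EDR, ridge regression can be improved by an unbounded factor only when the envelope term dominates the spectral rate. Up to a squared logarithm and one label, the largest improvement is their ratio, capped by the effective dimension. It remains open whether the largest advantage over all inductive learners is $\Gamma$, $\Gamma_{\rm ind}$, or an intermediate quantity when these differ.

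## REFERENCES

Anonymous. Transductive learning over unbounded losses: An unbounded transductive local complexity approach. Submitted to ICLR 2027, 2026.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026a.

S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026b.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.

D. Kobak, J. Lomond, and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.

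D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 2019.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

A. Singh, R. Nowak, and X. Zhu. Unlabeled data: Now it helps, now it doesn't. In *NIPS*, 2008.

I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.

N. Tripuraneni and L. Mackey. Single point transductive prediction. In *ICML*, 2020.

R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, and P. Ravikumar. Spectrally transformed kernel regression. arXiv:2402.00645, 2024.

**Guide to the appendix.** Section A records two known tools, and Section B proves Theorem 4.1. Section C analyzes one construction with free parameters. Section D chooses these parameters to prove Theorems 4.2–4.4.

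## A MATHEMATICAL TOOLS

Put $d=(m/\sigma^2)^{1/(b+1)}$. Then
$$1\le d\le D\le d^2,\qquad r\ge d^{-b}=d\sigma^2/m. \tag{A.1}$$
Let $e_j$ be RKHS-orthonormal eigenvectors for the $\nu_j$. For an integer $q\ge1$, put $\mathbf h(x)=(e_j(x))_{j\le q}$ and $\mathbf S=\sum_{i\le m}\mathbf h(x_i)\mathbf h(x_i)^\top$. With $x$ an independent input, define
$$B_q=\mathbb E\Big[\mathbf h(x)^\top\big(\mathbf I+\mathbf S/(q\sigma^2)\big)^{-1}\mathbf h(x)\Big].$$

**Lemma A.1 (Bayesian Lower Bound).** Every admissible pair satisfies $R^\star_m(\rho)\ge B_q/(\pi^2q)$ for all $q$, and $R^\star_m(\rho)\gtrsim r$.

*Proof.* **Step 1: The van Trees argument** (Gill & Levit, 1995). Take $f=\sum_{j\le q}\theta_je_j$, where the $\theta_j$ are independent with density $\sqrt q\cos^2(\pi\sqrt q\,\theta/2)$ on $[-q^{-1/2},q^{-1/2}]$. Then $\|f\|_{\mathcal H_K}\le1$, and each coordinate has prior Fisher information $\pi^2q$.

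Condition on all inputs, and write $\mathbf h=\mathbf h(x)$. Let $U$ be the gradient in $\theta$ of the log joint density of $\theta$ and the labels. Then $\mathbb E[UU^\top]=\mathbf J:=\pi^2q\mathbf I+\mathbf S/\sigma^2$. For any prediction $\hat y$ of finite Bayes risk, integration by parts gives $\mathbb E[(\hat y-\mathbf h^\top\theta)U]=\mathbf h$. Cauchy–Schwarz against $\mathbf h^\top\mathbf J^{-1}U$ yields
$$\mathbb E(\hat y-\mathbf h^\top\theta)^2\ge\mathbf h^\top\mathbf J^{-1}\mathbf h.$$
Use $\mathbf J\preceq\pi^2q(\mathbf I+\mathbf S/(q\sigma^2))$ and average over the inputs.

**Step 2: Two cutoffs.** Operator convexity of the inverse gives
$$B_q\ge\sum_{j\le q}\frac{\nu_j}{1+m\nu_j/(q\sigma^2)}\ge\frac q2\min\Big\{\nu_q,\frac{q\sigma^2}m\Big\}.$$
Taking $q=\lceil d\rceil$ proves $R^\star_m\gtrsim d^{-b}$. For $q=2m$, the null space of $\mathbf S$ has dimension at least $m$. Hence $B_{2m}\ge m\nu_{2m}$ and $R^\star_m\gtrsim m^{-b}$. □

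**Theorem A.2** (Mourtada & Rosasco, 2022, Theorem 1, in its Hilbert-space form). If $K(x,x)\le\kappa^2<\infty$ for all $x$, then for every $\lambda>0$,
$$R^{\rm ridge}_\ell(\rho,\lambda)\le\Big(1+\frac{\kappa^2}{\ell\lambda}\Big)^2\lambda+\Big(1+\frac{\kappa^2}{\ell\lambda}\Big)\frac{\sigma^2}{\ell}\sum_j\frac{\nu_j}{\nu_j+\lambda}.$$

Under the upper EDR bound, the last sum is $\lesssim\lambda^{-1/b}$. We also use the following bound for $N\sim\mathrm{Bin}(m,w)$:
$$\mathbb E[N^{-1};N\ge1]\le\mathbb E\frac2{N+1}\le\frac2{mw}. \tag{A.2}$$

## B PROOF OF THEOREM 4.1

*Proof outline.* We bound the ridge error by a minimum over weights, and then treat the two ridge choices. Put $\ell=m+1$ and $K_x=K(\cdot,x)$.

**Step 1: Variational bound.** The ridge prediction at $x$ is $\sum_ic_iy_i$, where $\mathbf c$ minimizes
$$F(\mathbf c)=\Big\|K_x-\sum_{i\le\ell}c_iK_{x_i}\Big\|^2_{\mathcal H_K}+\ell\lambda\|\mathbf c\|_2^2.$$
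Given the inputs, the first term bounds the squared bias. If $\ell\lambda\ge\sigma^2$, the second bounds the variance. In that case $R^{\rm ridge}_\ell\le\mathbb E\min F$.

**Step 2: The ridge $\lambda=\Delta\vee r$.** If $\Delta<1$, then $\kappa^2\le\ell\lambda$ and $\sigma^2/m\le\lambda^{1+1/b}$. Theorem A.2 gives risk $\lesssim\lambda$. If $\Delta=1$, then $\lambda=1$, and Step 1 with $\mathbf c=\mathbf 0$ gives risk at most $\sum_j\nu_j\lesssim\lambda$. When $D\ge\Delta/r$, Lemma A.1 gives $\lambda=\Gamma r\lesssim\Gamma R^\star_m$.

**Step 3: The ridge $\lambda=\sigma^2/\ell$.** Take $q=\lceil D\rceil$, and let $\psi(x)$ be the part of $K_x$ orthogonal to $e_1,\ldots,e_q$. Then
$$\tau:=\mathbb E\|\psi(x)\|^2=\sum_{j>q}\nu_j\lesssim q^{1-b}\le q\sigma^2/m.$$
Define
$$V=\min_{\mathbf c}\Big\{\Big\|\mathbf h(x)-\sum_{i\le\ell}c_i\mathbf h(x_i)\Big\|_2^2+q\sigma^2\|\mathbf c\|_2^2\Big\}.$$
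By Cauchy–Schwarz,
$$\Big\|\psi(x)-\sum_ic_i\psi(x_i)\Big\|^2\le2\|\psi(x)\|^2+2\|\mathbf c\|_2^2\sum_i\|\psi(x_i)\|^2.$$
Evaluating $F$ at the minimizer for $V$ therefore gives
$$\min F\le2\|\psi(x)\|^2+V+\frac2{q\sigma^2}\sum_{i\le\ell}\|\psi(x_i)\|^2\,V.$$

**Step 4: Decoupling.** Let $V_i\ge V$ be the same minimum under the constraint $c_i=0$. It is independent of $x_i$ and uses exactly $m$ training inputs. Solving the quadratic problem shows that $\mathbb EV_i=B_q$. Hence
$$R^{\rm ridge}_\ell\le2\tau+\Big(1+\frac{2\ell\tau}{q\sigma^2}\Big)B_q\lesssim\frac{q\sigma^2}m+B_q\lesssim D\,R^\star_m,$$
by Lemma A.1 and (A.1). When $D<\Delta/r$, we have $\Gamma=D$, which completes (4.1). The ridge does not depend on $\rho$, so (3.1) gives the assertion about families. □

## C THE CONSTRUCTION

### C.1 Kernel and Input Distributions

We define a feature map $\phi$ and set $K(x,x')=\langle\phi(x),\phi(x')\rangle$. Signals in the unit ball are the functions $\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$. The $\nu_j$ are the nonzero eigenvalues of $\mathbb E[\phi\otimes\phi]$.

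The input space is the disjoint union of a *background* $[0,1]$ and at most countably many finite *gadgets*. Different parts use orthogonal feature spaces. The background carries the uniform law with the mass $\pi_0$ left by the gadgets. Its features are $(j^{-\beta}\varphi_j(x))_{j\ge1}$, where $(\varphi_j)$ is the real Fourier basis. Thus $K(x,x)\le\kappa_\beta^2$ there.

A gadget has integer parameters $\ell\ge1$ and $2\le s\le G$, and real parameters $t,v,w>0$ with $\ell w\ge1$. Put
$$p=\frac1{4\ell},\quad k=\lceil4(\ell w)^2\rceil,\quad H=\sqrt{t/p},\quad\gamma=\sqrt{v/w},\quad\Omega=\{1,\ldots,ks^2G\}.$$
Its points are a *target* $\star$ and the pairs $(c,A)$, where $c\in\{1,2\}$ is a *channel* and $A$ is an $s$-subset of $\Omega$. With orthonormal vectors $\mathbf e_0$ and $\mathbf e_{c,i}$, define
$$\phi(\star)=H\mathbf e_0,\qquad\phi(c,A)=\gamma(\mathbf e_0+\xi),\qquad\xi=\sqrt k\sum_{i\in A}\mathbf e_{c,i}.$$
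The target has mass $p$, and each channel has mass $w$. One channel is broad and the other is narrow.

- In the **broad** channel, $A$ is a uniform block of a partition of $\Omega$ into $ksG$ blocks of size $s$.
- In the **narrow** channel, $A$ is a uniform $s$-subset of a set $Z\subset\Omega$ of size $ks^2$.

The family $\mathcal P$ consists of all choices of the narrow channel, the set $Z$, and the partition, in every gadget. The kernel does not depend on these choices.

In the broad channel, the possible vectors $\xi$ are orthogonal and have squared norm $ks$. Therefore
$$\mathbb E[\xi\otimes\xi]\ \text{ has rank }ksG\text{ and norm }1/G. \tag{C.1}$$
In the narrow channel, $\zeta=\mathbb E\xi=|Z|^{-1/2}\sum_{i\in Z}\mathbf e_{c,i}$ is a unit vector, and $\langle\xi,\zeta\rangle=1$ always. By symmetry, $\xi-\zeta$ is isotropic in a space of dimension $ks^2-1$. Its squared norm is $ks-1$, so
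$$\mathrm{Cov}(\xi)\ \text{ has rank at most }ks^2\text{ and norm at most }1/s. \tag{C.2}$$

**Lemma C.1 (Spectrum).** Give each gadget the weight $W=t^{1/b}+ksG(v/G)^{1/b}$. If $\pi_0\ge1/2$ and the weights sum to at most $2$, then every $\rho\in\mathcal P$ satisfies $\frac12j^{-b}\le\nu_j\le3\cdot29^bj^{-b}$.

*Proof.* The background has eigenvalues $\pi_0j^{-b}$, which gives the lower bound.

The second-moment operator of a gadget is a sum of three positive operators. The target and the two channel means give one of rank at most $3$ and norm at most $t+4v$. The other two are $v$ times the channel covariances of $\xi$.

An operator of rank at most $R$ and norm at most $z$ has at most $R(z/\tau)^{1/b}$ eigenvalues above $\tau$. By Weyl's inequality, (C.1), (C.2), and $s\le G$, the number of eigenvalues of the gadget above $3\tau$ is at most
$$\tau^{-1/b}\big[3(t+4v)^{1/b}+ks^2(v/s)^{1/b}+ksG(v/G)^{1/b}\big]\le14W\tau^{-1/b}.$$
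Including the background, at most $29\tau^{-1/b}$ eigenvalues exceed $3\tau$. This holds for every $\tau>0$ and gives the upper bound. □

### C.2 The Inductive Lower Bound

**Lemma C.2 (Indistinguishable Channels).** For each gadget, $R^{\rm ind}_\ell(\mathcal P)\ge t/10$.

*Proof.* **Step 1: Two priors.** Fix the choices in the other gadgets. Draw $Z$ and the partition uniformly and independently. Under the first prior, channel 2 is narrow and $\theta=(\mathbf e_0-2\zeta)/\sqrt5$. Under the second, channel 1 is narrow and $\theta=-(\mathbf e_0-2\zeta)/\sqrt5$. In both cases $\|\theta\|=1$.

Under both priors, the signal almost surely equals $\gamma/\sqrt5$ in channel 1 and $-\gamma/\sqrt5$ in channel 2. It vanishes outside the gadget. At the target it equals $H/\sqrt5$ and $-H/\sqrt5$, respectively.

**Step 2: Overlap.** Condition on which labeled inputs fall at the target, in each channel, and elsewhere. This pattern has the same law under both priors. Let $N_1,N_2$ be the channel counts.

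Two narrow sets intersect with probability at most $s^2/|Z|=1/k$. Two broad sets intersect with probability $1/(ksG)\le1/k$. Under either prior, the sets within each channel are therefore pairwise disjoint with probability at least $1-\big[\binom{N_1}2+\binom{N_2}2\big]/k$.

Given disjointness, permutation invariance makes the two sequences independent and uniform among sequences of disjoint $s$-sets. If the target is absent, the labels also have the same conditional law under both priors. The two laws $Q_+,Q_-$ of the labeled sample thus satisfy
$$\int\min\{dQ_+,dQ_-\}\ge1-\ell p-\frac2k\binom\ell2w^2\ge\frac12.$$

**Step 3: Error at the target.** For every prediction $z$, the average of $(z-H/\sqrt5)^2$ and $(z+H/\sqrt5)^2$ is at least $H^2/5$. The query is the target with probability $p$. The Bayes risk under the equal mixture of the priors is therefore at least $pH^2/10=t/10$. □

### C.3 Prediction Rules

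The *cost* of a set is $\mathbb E[\mathbb 1\{x\text{ lies in the set}\}(\hat f(x)-f(x))^2]$ for one test input $x$. Costs add up to the risk. The bounds below hold for every $\rho\in\mathcal P$ and every signal in the unit ball.

A *witness* is a pair of inputs, labeled or not, that lie in one channel and whose sets share exactly one element. Since $s\ge2$, a witness can occur only in the narrow channel. We predict at the target as follows.

1. If the target has labeled copies, average their labels.
2. Otherwise, if there is a witness and the other channel has labels with average $\bar y$, predict $H\bar y/\gamma$.
3. Otherwise, predict zero.

**Lemma C.3 (Target).** The cost of the target is at most
$$\frac{2\sigma^2}m+t\Big[\frac{e^{-mp}}G+\frac{2\sigma^2}{mv}+e^{-mw}+2e^{-n/(28\ell)}\Big]. \tag{C.3}$$
If the broad channel is known, the rule needs no witness and the last term is absent.

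*Proof.* **Step 1: The three cases.** Case 1 costs at most $2\sigma^2/m$ by (A.2).

Let $N$ be the number of labels in the broad channel. For that channel, $\bar y/\gamma-\langle\theta,\mathbf e_0\rangle$ is an average of terms $\langle\theta,\xi\rangle+\varepsilon/\gamma$. Given the pattern of the labeled inputs, Jensen's inequality and (C.1) bound its second moment by $1/G+\sigma^2/(\gamma^2N)$. We drop the witness requirement from case 2 and use $pH^2=t$. The target has no labeled copy with probability at most $e^{-mp}$. Together with (A.2), this gives the first two terms in the bracket.

In case 3 the squared error is at most $H^2$. This case requires either $N=0$, which has probability at most $e^{-mw}$, or the absence of a witness.

**Step 2: Finding a witness.** Let $X$ be the intersection size of two narrow sets. Since $k\ge4$,
$$\Pr\{X=1\}\ge\mathbb EX-\mathbb E[X(X-1)]\ge\frac1k-\frac1{k^2}\ge\frac3{4k}.$$
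Take $N_0=\lceil2\sqrt k\rceil+1\le7\ell w$ narrow sets, and let $Y$ count their witnesses. Then $\mathbb EY\ge3/2$. The witness indicators are pairwise independent by symmetry. The second-moment inequality gives $\Pr\{Y=0\}\le1/(1+\mathbb EY)\le1/2$.

By splitting into groups of size $N_0$, we see that $N'$ narrow sets contain no witness with probability at most $2\cdot2^{-N'/N_0}$. Among the other $n-1$ inputs, $N'\sim\mathrm{Bin}(n-1,w)$. Since $1-2^{-z}\ge z/2$ on $[0,1]$, averaging over $N'$ gives at most
$$2e^{-(n-1)w/(2N_0)}\le2e^{-n/(28\ell)}.\qquad\square$$

**Lemma C.4 (Channels).** In each channel, predict the average of its labels, or zero if it has none. The narrow channel costs at most $2v/s+2\sigma^2/m+2ve^{-mw}$. The broad channel satisfies the same bound with $G$ in place of $s$.

*Proof.* Let $\mu$ and $V$ be the mean and variance of $f$ in the channel, and let $N$ be its label count. By (C.1) and (C.2), $w\mu^2\le2v$, and $wV$ is at most $v/s$ or $v/G$, respectively. The cost equals
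$$w\big(V+(V+\sigma^2)\,\mathbb E[N^{-1};N\ge1]+\mu^2\Pr\{N=0\}\big).$$
Bound the expectation by $1$ for the term in $V$, and by (A.2) for the term in $\sigma^2$. □

**Lemma C.5 (Background).** If $\pi_0\ge1/2$ and $m\ge2^{b+5}$, some rule has cost $\lesssim r$ on the background.

*Proof.* We use the multilevel scheme of Krieg (2019), with noise added. The functions $\tilde\varphi_j=\pi_0^{-1/2}\varphi_j\mathbb 1_{[0,1]}$ are orthonormal in $L^2(\rho)$, and $\tilde\varphi_j^2\le4$. The squared distance from $f\mathbb 1_{[0,1]}$ to the span of the first $q$ of them is at most $q^{-b}$.

Let $J\ge0$ be maximal with $2^J\le\min\{d,2^{-b-5}m\}$. Take disjoint batches of labeled data of sizes $m_i=\lfloor m2^{i-J-1}\rfloor\ge m2^{i-J-2}$, for $1\le i\le J$. Set $g_0=0$ and
$$g_i=g_{i-1}+\sum_{j\le2^i}\hat c_{ij}\tilde\varphi_j,$$
where $\hat c_{ij}$ is the average of $(y-g_{i-1}(x))\tilde\varphi_j(x)$ over batch $i$.

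Given $g_{i-1}$, these coefficients are unbiased. The cost $\mathcal E_i$ of $g_i$ therefore satisfies $\mathcal E_0\le1$ and
$$\mathcal E_i\le2^{-ib}+\frac{4\cdot2^i}{m_i}(\mathcal E_{i-1}+\sigma^2)\le2^{-ib}+\delta(\mathcal E_{i-1}+\sigma^2),$$
where $\delta=2^{J+4}/m\le2^{-b-1}$. Induction gives $\mathcal E_i\le2\cdot2^{-ib}+2\delta\sigma^2$. Hence $\mathcal E_J\lesssim\min\{d,m\}^{-b}+d\sigma^2/m\lesssim r$. □

## D PROOFS FOR THE EXAMPLES

Theorems 4.2 and 4.3 use a single gadget. Write $\Gamma_0$ for $\Gamma$ in the first theorem and for $\Gamma_{\rm ind}$ in the second. Put $L=\log\Gamma_0$ and $P=\Delta m/\sigma^2=\Delta D^b$. Choose
$$\ell=2m,\quad w=\frac Lm,\quad G=\Big\lfloor\frac{\Gamma_0}{8k}\Big\rfloor,\quad t=\frac\Delta8,\quad v=\frac{G\sigma^2}m,$$
where $k=\lceil16L^2\rceil$. By the definition of $\Gamma$ and (A.1),
$$\Gamma_0\le D,\qquad\Gamma_0\le\Delta/r\le\min\{P/d,\ m^b\}. \tag{D.1}$$
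For large $C_\beta$, this forces $m$ to be large, with $L\le b\log m$. We may thus assume $m\ge2^{b+5}$, $L\ge1$, $G\ge2$, and $\pi_0\ge1/2$. Also $G\asymp\Gamma_0/L^2$.

In each proof we choose $s$ so that
$$2\le s\le G,\qquad ksG\le\tfrac12\min\{D,P\}. \tag{D.2}$$
This implies admissibility. Indeed, $W=t^{1/b}+ksG/D\le2$, so Lemma C.1 applies. The kernel diagonal is $H^2=\Delta m\le\kappa^2$ at the target. In the channels it is
$$\gamma^2(1+ks)\le2\sigma^2ksG\le\sigma^2P\le\kappa^2.$$
Finally, (A.1) and (D.1) give
$$\frac{\sigma^2}{mv}=\frac1G,\qquad e^{-mw}\le\frac1G,\qquad\frac vG=\frac{\sigma^2}m\le r\le\frac\Delta G. \tag{D.3}$$

### D.1 Proof of Theorem 4.2

**Step 1: A learner that knows $\rho$.** Take $s=2$. Then $ksG\le\Gamma_0/4$, which gives (D.2). Delete the narrow channel, give its mass to the background, and fix a partition. The bounds of Lemmas C.1 and C.3–C.5 still apply, and no witness is needed. With (D.3), they give $R^\star_m(\rho)\lesssim\Delta/G$.

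**Step 2: Every ridge misses the target.** Take $\theta=\mathbf e_0$ and $\ell'\le2m$ labels. Let $N$ be the number of labels in the channel, and let $Y$ be their sum.

With probability at least $1-\frac14-\frac18$, the target has no labeled copy and no labeled block repeats. The Gram matrix of the channel is then $\gamma^2(\mathbf 1\mathbf 1^\top+2k\mathbf I_N)$. All other labeled features are orthogonal to the gadget. For every $\lambda>0$, the ridge prediction therefore satisfies
$$\frac{|\hat f(\star)|}H=\frac{\gamma|Y|}{\gamma^2(N+2k)+\ell'\lambda}\le\frac{|Y|}{2k\gamma}.$$
Since $\sigma=\gamma\sqrt{L/G}$, we have $\mathbb E|Y|\le2L\gamma+\sigma\sqrt{2L}\le4L\gamma$. The right side thus has mean at most $1/8$, and it exceeds $1/2$ with probability at most $1/4$.

With probability at least $3/8$ over the labeled sample, every ridge has squared error at least $H^2/4$ at the target. A test input equals the target independently with probability $p$. The risk is at least $3t/32\ge\Delta/100$. □

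### D.2 Proof of Theorem 4.3

**Step 1: The set size.** Take $s=\max\{2,\lceil G^2/P\rceil\}$. Since $G\le P$, we have $s\le G$. The definition of $\Gamma_{\rm ind}$ gives $\Gamma_0^3\le PD$. Equations (D.1) and (A.1) give $\Gamma_0^3\le(P/d)^2D\le P^2$. Consequently,
$$ksG\le\frac{\Gamma_0}8\Big(2+\frac{\Gamma_0^2}P\Big)\le\frac38\min\{D,P\},$$
which proves (D.2).

**Step 2: The two risks.** Lemma C.2 gives $R^{\rm ind}_{2m}\ge\Delta/80$. For $u\ge56mL$, we have $e^{-n/(28\ell)}\le1/G$. Moreover,
$$\frac vs\le\frac{G\Delta}P\cdot\frac P{G^2}=\frac\Delta G.$$
These bounds and (D.3) show that every term in Lemmas C.3–C.5 is $\lesssim\Delta/G$. □

### D.3 Proof of Theorem 4.4

**Step 1: The scales.** Put $\eta=1/(3b)$, so that $\alpha'=\alpha/(1+\eta)$. For each $j\ge j_0$, use a gadget with $s=2$ and
$$w_j=v_j=2^{-j},\quad t_j=2^{-j\alpha},\quad\ell_j=\lceil2^{j(1+\eta)}\rceil,\quad G_j=\lceil2^{j\alpha\eta}\rceil.$$
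Then $\gamma_j=1$, $k_j\asymp2^{2j\eta}$, $t_j\asymp\ell_j^{-\alpha'}$, and $t_j/G_j\asymp\ell_j^{-\alpha}$. The weights satisfy
$$W_j\lesssim2^{-j\alpha/b}+2^{-j\eta(1-\alpha)}.$$
The masses and weights are summable, so Lemma C.1 applies for some $j_0\ge1$ depending only on $\beta$.

**Step 2: Lower bound.** Apply Lemma C.2 to the first gadget with $\ell_j\ge n-1$. Since $R^{\rm ind}_\ell$ is nonincreasing in $\ell$, this gives $R^{\rm ind}_{n-1}\gtrsim n^{-\alpha'}$. Lemma A.1 and (3.1) yield $R^{\rm tr}_{m,u}\gtrsim m^{-\alpha}+n^{-\alpha'}$.

**Step 3: Targets.** Predict zero at targets with $2^j>m$. Their total cost is at most $\sum_{2^j>m}t_j\lesssim m^{-\alpha}$. At the other targets use Lemma C.3 and the bound $e^{-m2^{-j}}\le2^j/m$. Their total cost is at most a constant times
$$\sum_{2^j\le m}\Big[\frac1m+\frac{2^{j(1-\alpha)}}m+\ell_j^{-\alpha}e^{-m/(4\ell_j)}+\ell_j^{-\alpha'}e^{-n/(28\ell_j)}\Big]\lesssim m^{-\alpha}+n^{-\alpha'}.$$
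Here we used $\sum_j\ell_j^{-a}e^{-z/\ell_j}\lesssim z^{-a}$ for $a\in\{\alpha,\alpha'\}$. To see this, split the sum at $\ell_j=z$ and use $e^{-z/\ell_j}\le\ell_j/z$ below that point. Both parts are geometric.

**Step 4: Other inputs.** Let $\mathcal B$ consist of the background and the channels with $1+2k_j\le\kappa_\beta^2m^{1-\alpha}$. On $\mathcal B$, use ridge regression with features $\phi\mathbb 1_{\mathcal B}$ and $\lambda=m^{-\alpha}$. Labels outside $\mathcal B$ do not affect this fit. The restricted kernel has diagonal at most $\kappa_\beta^2m\lambda$, and its eigenvalues are at most the $\nu_j$. Theorem A.2 bounds the cost of $\mathcal B$ by a constant times $m^{-\alpha}$.

Predict zero in the remaining channels. By (C.1) and (C.2), each costs at most $3v_j$. Their indices satisfy $2^j\gtrsim m^{(1-\alpha)/(2\eta)}=m^{3\alpha/2}$, so their total cost is $\lesssim m^{-\alpha}$. Together with Step 3, this proves the upper bound. □
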